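# Extending a Finite Urn Scheme to a Random Discrete Distribution is Undecidable

Claude

*Autonomous unpublished manuscript*

## Abstract

A prediction rule with rational probabilities is given for the first $N$ draws from a population of species. For each sufficiently large fixed $N$, no algorithm decides whether the rule agrees exactly with sampling from some random discrete distribution. This is so even when the rule is known to extend to an infinite exchangeable sequence. If the random distribution may have a diffuse component, the same question is decidable for every $N$, and is NP-complete for each fixed $N\ge216$.

## 1 Introduction

The urn scheme of Blackwell and MacQueen [3] specifies a random discrete distribution through predictions alone. One says how each observation is to be drawn given the earlier ones, and a Dirichlet random measure emerges in the limit. Pitman [15] carried this idea over to general species sampling models. He showed that a prediction rule, given for samples of all sizes, comes from such a model exactly when the partition probabilities it generates are symmetric. He also gave criteria for the model to be *proper*, meaning that its random distribution is almost surely discrete. See [11] for further study of the symmetry condition, and [4] for applications of models that are not proper.

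Suppose that predictions are specified only for the first $N$ draws. Symmetry is then a finite list of identities, but it no longer guarantees that a model exists. The *extension problem* is to decide whether there is one, and whether it can be chosen proper. For an urn with two colors, existence is the truncated Hausdorff moment problem; see the survey [12]. For species sampling, Zhu [19] described the possible laws when $N=3$. For larger $N$ the problem involves the joint range of the power sums of a probability vector, whose geometry is studied in [18, 2].

Section 2 states the results, which classify the extension problem for all large $N$. Section 3 shows that the existence of a proper extension is equivalent to the halting problem. From a Diophantine equation we construct a rule which always has some extension. If the equation is solvable, the rule has an extension with a positive density relative to a Dirichlet prior. If not, then in every extension the random distribution is purely diffuse with probability close to one. Section 4 shows that the problem becomes NP-complete once a diffuse component is allowed. Section 5 restates the conclusions for random permutations.

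The contrast can also be expressed by counting atoms. With a diffuse component, the number of atoms needed is bounded by a polynomial in the common denominator of the rule. Without one, for large $N$, it is not bounded by any computable function of that denominator.

The closest earlier work concerns inequalities. Hatami and Norine [8] proved that linear inequalities between graph densities are undecidable. Acevedo, Blekherman, Debus and Riener [2] adapted their method to symmetric functions in several groups of variables, and Debus and Schabert [5] settled the case of one group. Lemma 8 below is a quantitative encoding of the same kind, and no novelty is claimed for the undecidability of inequalities. Such results do not settle the extension problem: Theorem 5 shows that membership in the dual convex body is decidable. The main new step is to construct a rational point of that body at which only one inequality can be tight, so that it is undecidable whether the point lies on the boundary.

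Undecidable membership problems in fixed dimension are known for quantum correlations [6] and for moments of measures on the lattice $\mathbb Z^d$ [20]. Abadi and Halpern [1] proved undecidability for quantified statements about probabilities in a language with equality.

All results here concern exact agreement with the given rule. The lower bounds on $N$ are not claimed to be sharp.

## 2 Finite Prediction Rules

### 2.1 Preliminaries

Fix a diffuse probability distribution $\nu$ on $[0,1]$. Let
$$\nabla=\Big\{x=(x_1,x_2,\dots):\ x_1\ge x_2\ge\dots\ge0,\ \sum_i x_i\le1\Big\},$$
which is compact in the product topology. A *prior* is a probability distribution $Q$ on $\nabla$. The *species sampling model* with prior $Q$ is a sample $(X_n)$ from
$$F=\sum_iP_i\,\delta(\hat X_i)+\Big(1-\sum_iP_i\Big)\nu, \tag{1}$$
where $(P_i)$ has distribution $Q$ and the $\hat X_i$ are i.i.d.$(\nu)$, independent of $(P_i)$. The model is *proper* if $\sum_iP_i=1$ a.s. The zero sequence $0\in\nabla$ corresponds to $F=\nu$.

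Let $\Pi_n$ be the partition of $[n]=\{1,\dots,n\}$ generated by ties among $X_1,\dots,X_n$. By Kingman's theorem [10], every exchangeable random partition of the positive integers has the law of one obtained in this way.

For $0\le\alpha<1$ and $\theta>-\alpha$, let $\mathrm{PD}(\alpha,\theta)$ be the prior obtained by ranking a stick-breaking sequence whose factors are independent beta$(1-\alpha,\theta+j\alpha)$ variables [15, Theorem 17]. For $\alpha=0$, $F$ is a Dirichlet random measure and $(X_n)$ follows the Blackwell-MacQueen rule with parameter $\theta$.

**Definition 1** A *rule of length* $N\ge2$ assigns a probability vector $(p_1(\boldsymbol n),\dots,p_{k+1}(\boldsymbol n))$ to each sequence $\boldsymbol n=(n_1,\dots,n_k)$ of positive integers with sum less than $N$. When the species seen so far have counts $\boldsymbol n$, the next individual belongs to the $j$th of them with probability $p_j(\boldsymbol n)$, and to a new species with probability $p_{k+1}(\boldsymbol n)$. This generates a random partition of $[N]$. The rule is *exchangeable* if that partition is exchangeable. It is *positive*, or *rational*, if all its probabilities are. An *extension* of the rule is a species sampling model in which $\Pi_N$ has the law generated by the rule.

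A positive rule and its law determine each other by multiplication and division. Throughout, $N$ is fixed, rational numbers are written in binary, and running times are measured against the bit length of the input.

Three known results will be used.

**(T)** [17] Every first-order formula over the real field with rational coefficients can be converted effectively into a Boolean combination of sign conditions on integer polynomials.

**(D)** [14, 9] For every recursively enumerable set $E$ of positive integers there is an integer polynomial $D(a,u_1,\dots,u_r)$ such that $a\in E$ iff $D(a,\cdot)$ has a zero in non-negative integers. One can take $r=58$, with degree at most $4$ in the unknowns.

**(Q)** [13], [7, problem AN8] Given positive integers $a,b,c$, it is NP-complete to decide whether $au^2+bv=c$ has a solution in positive integers.

### 2.2 Main results

Call an integer polynomial *solvable* if it has a zero in non-negative integers.

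**Theorem 2** *Fix integers $r,d\ge1$ and $N\ge16d(r+3)+56$, and a rational $\varepsilon\in(0,1)$. There is a polynomial time algorithm which assigns to each integer polynomial $D$ in $r$ unknowns, of degree at most $d$, a positive rational exchangeable rule of length $N$. This rule always has an extension, and:*

(i) *If $D$ is solvable, the rule has a proper extension in which $F$ has a bounded number of atoms. For every $0\le\alpha<1$ and $\theta>-\alpha$, it also has an extension whose prior has a strictly positive continuous density relative to $\mathrm{PD}(\alpha,\theta)$.*

(ii) *If $D$ is not solvable, every extension satisfies $\mathbb P(F=\nu)\ge1-\varepsilon$, and no extension has a prior with full support in $\nabla$.*

Consider the rules of length $N$ that have a proper extension and a common denominator at most $q$. Let $S_N(q)$ be the least $m$ such that each of them has a proper extension with at most $m$ atoms almost surely.

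**Corollary 3** *Fix $N\ge3960$. For positive rational rules of length $N$ that are known to have an extension, no algorithm decides whether there is*

(a) *a proper extension;*

(b) *a proper extension with infinitely many atoms almost surely;*

(c) *an extension whose prior is absolutely continuous relative to a given $\mathrm{PD}(\alpha,\theta)$;*

(d) *an extension whose prior has full support.*

*The rational rules of length $N$ with property* (a) *form a complete recursively enumerable set. The function $S_N$ is finite, but is not bounded above by any computable function.*

The difficulty persists when the early predictions are the classical ones.

**Theorem 4** *Let $n\ge2$ and let $\theta>0$ be rational. For some $N>n$, the existence of a proper extension is undecidable among positive rational rules of length $N$ which have an extension and which agree on the first $n$ draws with the Blackwell-MacQueen rule with parameter $\theta$.*

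The unrestricted problem behaves quite differently.

**Theorem 5** *Fix $N\ge2$.*

(i) *There is a constant $C_N$ with the following property. If a rational rule of length $N$ with common denominator $q\ge2$ has an extension, then it has one, not necessarily proper, whose prior is finitely supported and in which $F$ has at most $q^{C_N}$ atoms.*

(ii) *The problem of deciding whether a rational rule of length $N$ has an extension is in* NP, *and hence is decidable. It is* NP-*complete if $N\ge216$.*

### 2.3 The moment functional

For $k\ge2$ let $s_k(x)=\sum_ix_i^k$, and write $s=s_2$. These functions are continuous on $\nabla$, and
$$0\le s_k\le s^{k/2}\le s\le1. \tag{2}$$
Give $s_k$ *weight* $k$, and let $\mathcal A_N$ be the space of real polynomials in $s_2,s_3,\dots$ of weight at most $N$. Put $z(x)=(s_2(x),\dots,s_N(x))$. An element $h$ of $\mathcal A_N$ is a function on $\mathbb R^{N-1}$, and we write $h(x)$ for $h(z(x))$.

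For a partition $\pi$ of $[N]$, sampling from (1) gives
$$\mathbb P(\text{each block of }\pi\text{ lies within a block of }\Pi_N)=\int\prod_{B\in\pi:\ \#B\ge2}s_{\#B}\ dQ. \tag{3}$$
Each monomial in $\mathcal A_N$ appears on the right for exactly one list of block sizes, up to order. So for any exchangeable rule the left side defines a linear functional $\ell$ on $\mathcal A_N$ with $\ell(1)=1$. Call it the *moment functional* of the rule. Its values on monomials are its *coordinates*, and Möbius inversion recovers the law of the partition from them, with integer coefficients. Thus $Q$ gives an extension iff $\ell(h)=\int h\,dQ$ for all $h\in\mathcal A_N$.

For $S\subset\mathbb R^{N-1}$ let $\operatorname{hull}(S)$ be the convex hull of the evaluation functionals at points of $S$. The mean of a bounded random vector lies in the convex hull of any set carrying its distribution. So the moment functionals of priors form the compact convex set
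$$\mathcal M_N=\operatorname{hull}(z(\nabla)).$$
Interiors of sets of functionals are taken within the hyperplane $\ell(1)=1$.

Let $U_N$ be the set of points $z(x)$ for which $x\in\nabla$ has exactly $N$ positive coordinates, all distinct. The next lemma uses standard arguments for power sums; compare [18, 2].

**Lemma 6** (i) *The set $U_N$ is open. It meets the hyperplane $s_k=c$ whenever $2\le k\le N$ and $0<c<1$.*

(ii) *For each $x\in\nabla$ there is $x'\in\nabla$ with $z(x')=z(x)$ and $\sum x_i'=\sum x_i$, which has finitely many positive coordinates, taking at most $N$ distinct values.*

**Proof.** The map $(\xi_1,\dots,\xi_N)\mapsto(\sum_j\xi_j^k)_{1\le k\le N}$ has a non-zero Vandermonde Jacobian when the $\xi_j$ are distinct. So $N$ distinct positive coordinates can be moved to produce any sufficiently small change in the first $N$ power sums. Keeping the first sum fixed shows that $U_N$ is open. To meet the hyperplane, start with $x_1^k>c$ and scale $x$ down.

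If $x$ has infinitely many positive coordinates, they take infinitely many values. Select $N$ distinct ones, delete a sufficiently remote tail, and move the selected coordinates to restore the first $N$ power sums. This reduces (ii) to a vector of finite length. Among non-negative vectors of that length with the same first $N$ power sums, choose one maximizing the $(N+1)$th. If it had $N+1$ distinct positive coordinates, the Jacobian argument with $N+1$ in place of $N$ would contradict maximality. $\Box$

Let $\nabla_f$ be the set of $x\in\nabla$ with sum $1$ and finitely many positive coordinates. It is dense in $\nabla$: truncate a given point and divide the remaining mass into many equal parts. The stick-breaking construction gives positive probability to every neighborhood of a point of $\nabla_f$. So $\mathrm{PD}(\alpha,\theta)$ has full support.

**Lemma 7** (i) *Let $\ell\in\operatorname{hull}(S)$. Suppose that $h=0$ is the only $h\in\mathcal A_N$ with $h\ge0$ on $S$ and $\ell(h)=0$. Then $\ell$ is interior to $\operatorname{hull}(S)$.*

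(ii) *Each interior point of $\mathcal M_N$ is the moment functional of a prior carried by a finite subset of $\nabla_f$. It is also the moment functional of a prior with a strictly positive continuous density relative to any given $\mathrm{PD}(\alpha,\theta)$.*

**Proof.** Part (i) is the supporting hyperplane theorem. Each class of priors in (ii) is convex. Its weak closure contains every point mass, hence every prior. Its moment functionals therefore form a dense convex subset of $\mathcal M_N$. In finite dimensions, a convex set and its closure have the same interior. $\Box$

## 3 Proper Models

Throughout this section $r$ and $d$ are fixed, and
$$L=2d(r+3).$$
The letter $D$ denotes an integer polynomial in $r$ unknowns of degree at most $d$, and $\|D\|$ is the sum of the absolute values of its coefficients.

### 3.1 Counting atoms

The unknowns of $D$ will be represented by numbers of atoms. As in [8, 2, 5], the purpose is to turn solvability into the failure of an inequality. We need the failure to occur arbitrarily close to $0$, at a known rate.

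**Lemma 8** *From $D$ one can compute in polynomial time a polynomial $f\in\mathcal A_{2L}$, with rational coefficients and $f(0)=0$, such that:*

(i) *If $D$ is not solvable, then $f\ge0$ on $\nabla$.*

(ii) *Suppose $D(m_1,\dots,m_r)=0$ for non-negative integers $m_j$. For any integer $m_{r+1}\ge1$, put $\sigma=1/\sum_{j=1}^{r+1}j^2m_j$. Let $x$ have $m_j$ coordinates equal to $j\sigma$ for $1\le j\le r+1$, and all others zero. Then $x\in\nabla$, $s(x)=\sigma$ and $f(x)=-\sigma^L$.*

**Proof.** For $x\ne0$ put $y_i=x_i/s$. For a polynomial $g(y)=\sum_{k\ge2}a_ky^k$ define
$$T(g)=\sum_ig(y_i)=\sum_ka_ks_k/s^k.$$
In particular $\sum_iy_i^2=1/s$. Let
$$R(y)=\prod_{k=1}^{r+1}(y-k),\qquad g_j(y)=\frac{y^2}{j^2}\prod_{\substack{1\le k\le r+1\\k\ne j}}\frac{y-k}{j-k}\qquad(1\le j\le r),$$
and put $u_j=T(g_j)$ and $A=T(y^2R^2)\ge0$.

There is a positive integer $C$, depending only on $r$, such that
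$$\big|g_j(y)-1(|y-j|<\tfrac12)\big|\le Cy^2|R(y)|\qquad(y\ge0). \tag{4}$$
Indeed, the left side is $O(y^2)$ at $0$, is $O(|y-k|)$ at each simple zero $k$ of $R$, and is $O(y^{r+2})$ at infinity. Put $b=1+d\,5^{d-1}\|D\|$ and
$$f=s^L\Big\{4D(u_1,\dots,u_r)^2+(2Cb)^2s^{1-2d}A-1\Big\}. \tag{5}$$
The powers of $s$ in the denominators of the first two terms are at most $2d(r+2)$ and $2r+2d+3$. Both are less than $L$, so $f$ is a polynomial divisible by $s$. Each $s_k/s^k$ has negative weight, as does $s^{1-2d}$. Hence $f\in\mathcal A_{2L}$.

For (i), let $x\ne0$. We may assume that the second term in braces is less than $1$. Let $m_j=\#\{i:|y_i-j|<\frac12\}$. Then $m_j\le4/s$. By (4) and the Cauchy-Schwarz inequality,
$$|u_j-m_j|\le C\sum_iy_i^2|R(y_i)|\le C(A/s)^{1/2}\le\frac{s^{d-1}}{2b}.$$
So $u$ and $m$ lie in $[-5/s,5/s]^r$. On this cube $D$ has Lipschitz constant at most $bs^{1-d}$ for the maximum norm. Thus $|D(u)-D(m)|\le\frac12$. Since $D(m)$ is a non-zero integer, $4D(u)^2\ge1$, and so $f(x)\ge0$.

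In (ii) the total mass is $\sigma\sum jm_j\le1$, and $s(x)=\sigma^2\sum j^2m_j=\sigma$. The positive $y_i$ are therefore integers in $[1,r+1]$. So $A=0$ and $u_j=m_j$, and (5) gives $f(x)=-\sigma^L$. $\Box$

### 3.2 A polynomial determined by its zeros

We next need a polynomial which is non-negative on a half-plane, changes sign at a boundary point, and is determined by its zeros in that half-plane. The example below is in the tradition of the constructions of Hilbert and Robinson, for which see [16]. Let
$$\Phi(v,w)=5v^4+(30-14w)v^2+w(w-1)^2. \tag{6}$$
Call
$$(v_1,w_1)=(0,1),\qquad(v_2,w_2)=(2,5),\qquad(v_3,w_3)=(-2,5)$$
the *nodes*. Say that a polynomial is *singular* at a point if it vanishes there together with its gradient.

**Lemma 9** (i) *On the half-plane $w\ge0$ we have $\Phi\ge0$, with equality exactly at $(0,0)$ and at the nodes.*

(ii) *Let $\Psi$ be a linear combination of the monomials $v^iw^j$ with $3i+4j\le12$, and suppose $\Psi$ is singular at the nodes. If $\Psi(0,0)=0$, then $\Psi$ is a multiple of $\Phi$. If $\Psi$ contains neither $v^4$ nor $w^3$, then $\Psi=0$.*

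**Proof.** For $0\le w\le2$, part (i) is clear from (6). For $w\ge2$ it follows from the identity
$$5\Phi=(5v^2-7w+15)^2+(5w-9)(w-5)^2.$$

The set of nodes is symmetric under $v\mapsto-v$. So the odd and even parts of $\Psi$ in $v$ are both singular at the nodes.

The odd part is $v(av^2+g(w))$ with $g$ of degree at most two. Singularity at $(2,5)$ forces $a=0$ and $g(w)=c(w-5)^2$. The $v$-derivative at $(0,1)$ then gives $c=0$.

By singularity at $(0,1)$, the even part has the form
$$av^4+(bw+c)v^2+(w-1)^2(\lambda w+\mu).$$
At $(2,5)$, its $v$-derivative, its value and its $w$-derivative give in turn
$$5b+c=-8a,\qquad a=5\lambda+\mu,\qquad b=-14\lambda-2\mu.$$
Therefore
$$\Psi=\lambda\Phi+\mu(v^2-w+1)^2.$$
Here $\Psi(0,0)=\mu$, and the coefficients of $w^3$ and $v^4$ are $\lambda$ and $5\lambda+\mu$. Both assertions follow. $\Box$

### 3.3 Construction of the rule

Fix a non-empty product of distinct linear factors
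$$G=\prod_j(s_{k_j}-c_j),\qquad k_j\ge2,\quad c_j\in(0,1)\text{ rational}, \tag{7}$$
and let $\gamma=\sum_jk_j$ be its weight. Fix integers $t$ and $N$ with
$$3t>2L+10,\qquad N-2\gamma\in\{12t,\ 12t+1\}. \tag{8}$$
The freedom in $G$ will be used to reach every large $N$, and to prescribe the early predictions. Fix also a rational $\varepsilon\in(0,1)$.

**Proposition 10** *From $D$ one can compute in polynomial time a positive rational exchangeable rule of length $N$, with moment functional $\ell\in\operatorname{hull}(\{0\}\cup U_N)$, and polynomials $H,K\in\mathcal A_N$ divisible by $G$, such that*
$$H\ne0,\qquad\ell(H)=0,\qquad K(0)=1,\qquad\ell(K)\ge1-\varepsilon, \tag{9}$$
*and the following hold.*

(i) *If $D$ has a zero $m$ in non-negative integers, then $\ell$ is interior to $\operatorname{hull}(\{0,z^*\}\cup U_N)$ for some rational $z^*\in z(\nabla)$. The bit length of $z^*$ is bounded by a polynomial in those of $D$ and $m$.*

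(ii) *If $D$ is not solvable, then $H\ge0$ on $\nabla$, and $K\le0$ at every zero of $H$ in $\nabla\setminus\{0\}$.*

**Proof.** *Step 1: new coordinates.* Let $c_*$ be the minimum of $\frac12$ and the $c_j$. By Lemma 6 there are rational points $z^1,z^2,z^3\in U_N$ whose first coordinates $\sigma_1,\sigma_2,\sigma_3$ are distinct and less than $c_*$. Choose open rational boxes $B_i$ with
$$z^i\in B_i\subset U_N\cap\{s<c_*\}.$$
By (2), $G$ has no zero in these boxes. These choices do not depend on $D$. Put
$$e_i(s)=\Big(\frac s{\sigma_i}\Big)^{L+1}\prod_{j\ne i}\Big(\frac{s-\sigma_j}{\sigma_i-\sigma_j}\Big)^2 .$$
Then $e_i\ge0$ for $s\ge0$, $e_i(\sigma_j)=1(i=j)$, and $e_i$ has weight $2L+10$.

Take $f$ from Lemma 8, let $\kappa=1/(2+2\sum_i|f(z^i)|)$, and define
$$V=s_{3t}+\sum_{i=1}^3\big(v_i-s_{3t}(z^i)\big)e_i(s), \tag{10}$$
$$W=s_{4t}+\kappa f+\sum_{i=1}^3\big(w_i-s_{4t}(z^i)-\kappa f(z^i)\big)e_i(s). \tag{11}$$
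The map $(V,W)$ sends $0$ to $(0,0)$, and sends $z^i$ to the $i$th node. The coefficients of the $e_i$ in (11) are non-negative, because $w_i\ge1$ while $s_{4t}(z^i)$ and $\kappa f(z^i)$ are at most $\frac12$.

Call the variables $s_k$ with $2\le k\le N$ and $k\ne3t,4t$ *free*. By (8), $V-s_{3t}$ and $W-s_{4t}$ have weight less than $3t$, so they involve only free variables. Thus $V$, $W$ and the free variables form a polynomial coordinate system on $\mathbb R^{N-1}$, with polynomial inverse. If $V$ and $W$ are given weights $3t$ and $4t$, this change of coordinates preserves the weight of every polynomial.

*Step 2: the functional.* By a *grid* in some of the coordinates we mean a product of sets of $N+1$ numbers. A polynomial of weight at most $N$ in those coordinates which vanishes on a grid is zero.

Lemma 6 provides a rational grid in the intersection of $U_N$ with each hyperplane $s_{k_j}=c_j$. Let $Z_0$ be the union of these grids, chosen independently of $D$.

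For $i=1,2,3$, let $Z_i$ consist of the points at which $(V,W)=(v_i,w_i)$ and each free coordinate $s_k$ belongs to $s_k(z^i)+\delta\{0,1,\dots,N\}$. The two remaining coordinates of such a point are polynomials in the free ones, and equal those of $z^i$ when $\delta=0$. So $Z_i\subset B_i$ for small $\delta$. Take the first $\delta$ in the sequence $1,\frac12,\frac14,\dots$ for which all three inclusions hold. The polynomials concerned have fixed degree and coefficients of polynomial bit length, so polynomially many halvings suffice.

Let $Z=Z_0\cup Z_1\cup Z_2\cup Z_3$ and $\eta=\varepsilon G(0)^2/5$. Define
$$\ell(h)=(1-\eta)h(0)+\frac\eta{\#Z}\sum_{z\in Z}h(z), \tag{12}$$
$$H=G^2\,\Phi(V,W),\qquad K=G^2(1-W)/G(0)^2. \tag{13}$$
The functional $\ell$ is rational and lies in $\operatorname{hull}(\{0\}\cup U_N)$. A population with $N$ atoms gives positive probability to every partition of $[N]$. So $\ell$ is the moment functional of a positive rational rule.

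By (8), $H$ and $K$ belong to $\mathcal A_N$. The polynomial $H$ is non-zero and vanishes on $\{0\}\cup Z$. At each point of $Z$ we have $|G|\le1$, and either $G=0$ or $W\in\{1,5\}$. Hence
$$\ell(K)\ge1-\eta-4\eta/G(0)^2\ge1-\varepsilon.$$
This proves (9).

*Step 3: only one inequality can be tight at $\ell$.* We claim that
$$h\in\mathcal A_N,\quad h\ge0\text{ on }\{0\}\cup U_N,\quad\ell(h)=0\quad\Longrightarrow\quad h\in\mathbb RH. \tag{14}$$
Such an $h$ vanishes on $\{0\}\cup Z$. Since $U_N$ is open, $h$ has a local minimum at each point of $Z$, and so is singular there.

The grids in $Z_0$ show that $h$ and $\partial h/\partial s_{k_j}$ vanish on the whole hyperplane $s_{k_j}=c_j$. Thus $(s_{k_j}-c_j)^2$ divides $h$ for each $j$, and
$$h=G^2\tilde h\qquad\text{with }\tilde h\in\mathcal A_{12t+1}.$$
As $G$ does not vanish at $0$ or in the boxes, $\tilde h(0)=0$ and $\tilde h$ is singular on $Z_1\cup Z_2\cup Z_3$. Expand
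$$\tilde h=\sum_MM\,\Psi_M(V,W),$$
where $M$ runs over monomials in the free variables.

For each $i$, the polynomial $\sum_MM\,\Psi_M(v_i,w_i)$ vanishes on a grid, so all its coefficients vanish. The same argument applies to $\partial\tilde h/\partial V$ and $\partial\tilde h/\partial W$. Therefore every $\Psi_M$ is singular at the nodes.

A monomial $v^aw^b$ can occur in $\Psi_M$ only if
$$t(3a+4b)+\operatorname{weight}(M)\le12t+1.$$
Since $t\ge2$, this forces $3a+4b\le12$. If $M\ne1$, its weight is at least $2$, so $3a+4b<12$ and Lemma 9 gives $\Psi_M=0$. Finally $\Psi_1(0,0)=\tilde h(0)=0$, so $\Psi_1$ is a multiple of $\Phi$. This proves (14).

*Step 4: the solvable case.* Let $B\ge1$ be the sum of the absolute values of the coefficients of $V$ and of $W-\kappa f$. By (2) and (8), each monomial in these two polynomials is at most $s^{L+1}$ on $\nabla$. So on $\nabla$,
$$|V|\le Bs^{L+1},\qquad|W-\kappa f|\le Bs^{L+1}.$$
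In Lemma 8(ii), take $m_{r+1}$ to be the least integer exceeding both $1/c_*$ and $100B^2/\kappa$. Let $z^*=z(x)$ for the resulting $x$. This point is rational, with the stated bound on its bit length.

We have $\sigma<\min(c_*,\kappa/(100B^2))$ and $f(z^*)=-\sigma^L$. So at $z^*$,
$$G\ne0,\qquad|V|\le1,\qquad-1\le W\le-\kappa\sigma^L/2.$$
By (6),
$$\Phi(V,W)\le49V^2+W\le49B^2\sigma^{2L+2}-\kappa\sigma^L/2<0.$$
Thus $H(z^*)<0$.

Near $z^1$, on the other hand, $W>0$ and so $H\ge0$. Being a non-zero polynomial, $H$ is strictly positive somewhere in $U_N$. No non-zero multiple of $H$ is therefore non-negative on $\{0,z^*\}\cup U_N$. Part (i) follows from (14) and Lemma 7(i).

*Step 5: the unsolvable case.* Now $f\ge0$ on $\nabla$, so (11) gives $W\ge s_{4t}$ there. Hence $H\ge0$ on $\nabla$ by Lemma 9(i). If $x\ne0$ then $W(x)>0$. So $H(x)=0$ implies that $G(x)=0$ or $W(x)\in\{1,5\}$. In either case $K(x)\le0$. $\Box$

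### 3.4 Undecidability

**Proof of Theorem 2.** The hypothesis is $N\ge8L+56$. Put
$$t=\lfloor(N-4)/12\rfloor,\qquad k=\lfloor(N-12t)/2\rfloor,\qquad G=s_k-\tfrac12. \tag{15}$$
Then $2\le k\le7$ and $3t\ge(N-15)/4>2L+10$, so (8) holds. Use the rule of Proposition 10. It has an extension because $\ell\in\mathcal M_N$.

If $D$ is solvable, then $\ell$ is interior to $\mathcal M_N$, and Lemma 7(ii) gives (i).

Otherwise, let $Q$ be the prior of any extension. Since $H\ge0$ and $\int H\,dQ=0$, the prior gives no mass to the non-empty open set $\{H>0\}$. So it does not have full support. Also $K\le1_{\{0\}}$ holds $Q$-almost everywhere, whence
$$\mathbb P(F=\nu)=Q(\{0\})\ge\int K\,dQ=\ell(K)\ge1-\varepsilon.\qquad\Box \tag{16}$$

**Proof of Corollary 3.** Apply (D) to a complete recursively enumerable set $E$. For $r=58$ and $d=4$, the bound in Theorem 2 is $3960$. The rule assigned to $D(a,\cdot)$ has all of (a)–(d) if $a\in E$, and none of them if $a\notin E$. So each property is undecidable.

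If a rule has a proper extension, its moment functional is a finite convex combination of evaluations at points of $\nabla$ with sum $1$. By Lemma 6(ii) these points may be taken in $\nabla_f$. There are finitely many rules with common denominator at most $q$, so $S_N(q)<\infty$.

For given $m$, the existence of a proper extension with at most $m$ atoms is a first-order statement, by Carathéodory's theorem. It is therefore decidable by (T). Searching over $m$ shows that (a) is recursively enumerable, and the reduction from $E$ shows that it is complete. A computable upper bound on $S_N$ would turn the search into a decision procedure, which is impossible. $\Box$

### 3.5 Rules that begin with the Blackwell-MacQueen urn

**Proof of Theorem 4.** Let $\beta\in\mathcal M_n$ be the moment functional of $\mathrm{PD}(0,\theta)$. It is rational because $\theta$ is. The prior has full support and $U_n$ is open, so Lemma 7(i) shows that $\beta$ is interior to $\mathcal M_n$.

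Points of $\nabla_f$ with rational coordinates and $0<s<1$ are dense in $\nabla$. So $\beta$ is interior to the convex hull of the evaluations at finitely many such points $y^1,\dots,y^J$. Since $\mathcal M_n$ is bounded, there is a rational $\tau\in(0,1)$ such that $(\beta-\tau\mu)/(1-\tau)$ lies in that hull for every $\mu\in\mathcal M_n$.

Let $G$ be the product of $s-c$ over the distinct values $c$ of the $s(y^j)$. Take $r$ and $d$ from (D), and choose $t$ and $N>n$ satisfying (8). Given $D$, compute $\ell$ by Proposition 10 with $\varepsilon=\frac12$. By the choice of $\tau$, linear programming finds a rational probability vector $(\lambda_j)$ such that
$$\ell'(h)=\tau\ell(h)+(1-\tau)\sum_j\lambda_jh(y^j)\qquad(h\in\mathcal A_N)$$
agrees with $\beta$ on $\mathcal A_n$. Then $\ell'\in\mathcal M_N$ defines a positive rational rule whose first $n$ draws follow the Blackwell-MacQueen rule.

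If $D$ is solvable, then $\ell$ is interior to $\mathcal M_N$. Hence so is $\ell'$, and there is a proper extension.

Suppose $D$ is not solvable. Since $G$ vanishes at each $y^j$, we have $\ell'(H)=0$ and $\ell'(K)\ge\tau/2$. As in (16), every extension has $\mathbb P(F=\nu)\ge\tau/2$, so none is proper. The conclusion follows from (D). $\Box$

## 4 Models with a Diffuse Component

A large number of small atoms resembles a diffuse component. This section shows that for a rational rule, sufficiently numerous small atoms can be replaced by diffuse mass with no error at all, provided the other atoms and the mixing weights are adjusted.

The *height* of a rational vector is the largest absolute value of a numerator or denominator of its coordinates, written in lowest terms.

**Lemma 11** *Let $\Theta(T,y)$ be a fixed first-order formula over the reals with rational coefficients, where $T$ is a scalar and $y$ is a vector. There is an integer $C\ge2$ such that, whenever $y$ is rational of height at most $h$ with $h\ge2$, the truth value of $\Theta(T,y)$ is constant on $[h^C,\infty)$ and constant on $(0,h^{-C}]$.*

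**Proof.** By (T), the truth value depends only on the signs of finitely many fixed integer polynomials. Substitute $y$ and clear denominators. This gives integer polynomials in $T$ whose coefficients are bounded by a fixed power of $h$. For those that are not identically zero, Cauchy's bound places the absolute value of every non-zero root strictly between $h^{-C}$ and $h^C$, for a suitable $C$. $\Box$

### 4.1 The number of atoms

**Proof of Theorem 5(i).** Let $\ell$ be the moment functional of the rule, and let $a=\dim\mathcal A_N$. Consider non-negative variables $\lambda_i,\xi_{ij},m_{ij}$, for $1\le i\le a$ and $1\le j\le N$, subject to
$$\sum_jm_{ij}\xi_{ij}\le1\quad(1\le i\le a),\qquad\ell(\varphi)=\sum_i\lambda_i\,\varphi\Big(\sum_jm_{ij}\xi_{ij}^2,\dots,\sum_jm_{ij}\xi_{ij}^N\Big) \tag{17}$$
for every monomial $\varphi\in\mathcal A_N$, including $1$. By Carathéodory's theorem and Lemma 6(ii), an extension exists iff (17) has a solution in which the $m_{ij}$ are integers. The $i$th population then has $m_{ij}$ atoms of size $\xi_{ij}$, and is chosen with probability $\lambda_i$.

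For a set $I$ of pairs $(i,j)$, let $\Theta_I(T)$ assert that (17) has a *real* solution with prescribed values of $m_{ij}$ on $I$ and with $m_{ij}\ge T$ off $I$. The parameters of this formula are the prescribed values and the coordinates of $\ell$. Choose $C$ in Lemma 11 to serve for all $I$.

The coordinates of $\ell$ have height at most $h_0=q^{N-1}$. Put $h_{k+1}=h_k^C$, and take a solution of (17) with integer multiplicities. Among the $aN+1$ intervals $(h_k,h_{k+1}]$ with $0\le k\le aN$, some interval contains no multiplicity. Fix such a $k$. Let $I$ index the multiplicities that are at most $h_k$, and prescribe their present values. Then $\Theta_I(h_k^C)$ holds. By Lemma 11, $\Theta_I(T)$ holds for every $T\ge h_k^C$.

Take corresponding solutions as $T\to\infty$. Off $I$ we have $m_{ij}\xi_{ij}\le1$ and $\xi_{ij}\le1/T$, so $m_{ij}\xi_{ij}^p\le1/T$ for all $p\ge2$. The $\lambda_i$ lie in $[0,1]$, as do the $\xi_{ij}$ with $(i,j)\in I$ and $m_{ij}\ge1$. Pass to a subsequence along which these variables converge. In the limit we obtain a solution of (17) with the prescribed multiplicities on $I$ and with $m_{ij}=0$ off $I$.

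Each population now has at most $Nh_{aN}$ atoms. This is at most $q^{C_N}$ for a constant $C_N$ depending only on $N$. $\Box$

### 4.2 NP-completeness

**Proof of Theorem 5(ii).** Exchangeability of a rule can be checked, and its moment functional computed, in polynomial time. By the preceding proof, an extension has a certificate consisting of integers $m_{ij}$ of polynomial bit length. By (T), the existence of $\lambda_i$ and $\xi_{ij}$ satisfying (17) is expressed by a fixed quantifier-free formula in $\ell$ and the $m_{ij}$. So the certificate can be checked in polynomial time, and the problem is in NP.

Now let $N\ge216$, which is the bound of Theorem 2 for $r=d=2$. For an instance of (Q) put
$$D(u_1,u_2)=a(u_1+1)^2+b(u_2+1)-c.$$
Compute $\ell$ and $H$ by Proposition 10, using (15) and $\varepsilon=\frac12$. Let $\ell^\circ$ be the moment functional of $\mathrm{PD}(0,1)$, which is rational. For $\tau>0$ put
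$$\ell_\tau=\ell+\tau(\ell-\ell^\circ).$$

If $D$ is not solvable, then $H\ge0$ on $\nabla$, and $\ell^\circ(H)>0$ by full support. So $\ell_\tau(H)=-\tau\ell^\circ(H)<0$, and $\ell_\tau\notin\mathcal M_N$ for every $\tau>0$.

If $D$ is solvable, its zeros in non-negative integers are bounded by $c$. So the point $z^*$ of Proposition 10(i) has bit length bounded by a fixed polynomial in the input length. Without knowing whether $D$ is solvable, we can therefore compute in polynomial time an integer $h\ge2$ which bounds the heights of $\ell$ and of $z^*$ whenever the latter exists.

By Carathéodory's theorem and the definition of $U_N$, the assertion
$$\ell_\tau\in\operatorname{hull}(\{0,z^*\}\cup U_N)$$
is a fixed first-order formula in $\tau$, $\ell$ and $z^*$. In the solvable case it holds for all small $\tau>0$, because $\ell$ is interior to this hull. By Lemma 11 it holds for all $0<\tau\le h^{-C}$, with $C$ depending only on $N$. For these $\tau$ we have $\ell_\tau\in\mathcal M_N$.

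Finally, let $\tau$ be the minimum of $h^{-C}$ and half the least probability that $\ell$ assigns to a partition of $[N]$. Then $\ell_\tau$ defines a positive rational rule, computed in polynomial time. This rule has an extension iff the instance of (Q) is solvable. $\Box$

## 5 Random Permutations

The results can be restated in terms of the Chinese restaurant construction of Dubins and Pitman [15, Section 4]. By a *restaurant process* we mean a sequence $(\sigma_n)$ of random permutations of $[n]$, each with a law invariant under conjugation, such that removing $n$ from its cycle in $\sigma_n$ leaves $\sigma_{n-1}$.

The cycles of such a process form an exchangeable partition of the positive integers. Conversely, any exchangeable partition yields a restaurant process if each newcomer takes a uniformly chosen place at the table of his or her block. A conjugation invariant law on permutations of $[N]$ is determined by the law of its cycle partition. By Kingman's theorem, the associated model is proper iff almost surely no customer remains alone forever. So Theorem 5 and Corollary 3 give the following result.

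**Corollary 12** *Fix $N\ge3960$, and consider rational probability distributions on the permutations of $[N]$ that are invariant under conjugation. It is* NP-*complete to decide whether such a distribution is the law of $\sigma_N$ in some restaurant process. It is undecidable whether it is the law of $\sigma_N$ in a restaurant process in which, almost surely, every customer eventually shares a table.*
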